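# Small Equality Templates are (Highly) Redundant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal refinement operator of Badea and Stanciu can be replaced by a declarative template, such as a DLAB template or a non-recursive grammar. They observed that one template with explicit equality literals generates equivalent clauses. We determine how bad this effect must be. Suppose that a template generates all variabilizations of an $n$-ary literal $p(A,\ldots,A)$ by equalities between its arguments, never writing an equality twice in one clause. If its size is at most $2^{n/(\log n)^{11}}$, then it generates some hypothesis in $n^{(1-o(1))n}$ different forms. A template of quadratic size already meets this bound, while non-redundancy takes size $2^{\Theta(n)}$.

A second obstacle remains under every encoding of the variabilizations, provided that each literal of the most specific clause is written at most once. When arities and numbers of occurrences per variable are bounded, the size of a weakly complete template, multiplied by the factor by which it inflates the search space, is at least exponential in the treewidth of that clause. This is tight up to the constant in the exponent and a linear factor.

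## 1 Introduction

A top-down Inductive Logic Programming (ILP) system needs a description of the hypotheses that it will visit. Progol [12] describes them procedurally, by a refinement operator working under a most specific clause (MSC). CLAUDIEN [5] describes them declaratively, by a template in the language DLAB [6], and Cohen [4] uses grammars. In either style, every hypothesis should be reached, and none should be reached twice.

Badea and Stanciu [2] achieved this procedurally. Their operator selects each literal of the MSC at most once and generates every variabilization of the selected literals exactly once. Later work has studied the order structure of such spaces [15]. On the declarative side, Section 4.1 of [2] points out that CLAUDIEN handles literal selection only. It considers simulating variabilizations by equality literals, and shows that the list $[X=Y,\,X=Z,\,Y=Z]$ then yields equivalent clauses.

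This leaves open whether a better template would work. The obvious repair is to order the variables and let each one be equated with at most one predecessor:

```
p(X1,X2,X3),  0-1:[X1=X2],  0-1:[X1=X3, X2=X3]
```

This template gives six clauses for five hypotheses. With $n$ variables, it writes $p(X,\ldots,X)$ in $(n-1)!$ ways. Of course, a designer has much more freedom. Each class of identified variables may be represented by any connected set of equalities, and the choice may depend on the rest of the clause.

Our main result, Theorem 6, shows that this freedom is of almost no use. Among templates of size at most $2^{n/(\log n)^{11}}$ that use only equalities between the arguments and repeat none within a clause, the least possible worst-case redundancy is $n^{(1-o(1))n}$. Thus the obvious repair already has the best exponent. Theorem 5 shows that removing the redundancy altogether takes size $2^{\Omega(n)}$.

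One might blame the equality literals, or transitivity. Theorem 13 allows any encoding of the variabilizations in which each MSC literal is written at most once. It gives an exponential lower bound even when every variable occurs just twice, so that transitivity never arises.

## 2 Hypotheses and templates

We consider a flattened MSC $\bot=\ldots\leftarrow L_1,\ldots,L_n$ whose arguments are variables. The head is left implicit and contains no variables. We impose no mode restrictions, which amounts to declaring all arguments as outputs.

**Definition 1.** A *hypothesis* consists of a set $S$ of *selected* literals of $\bot$ and, for each variable $A$ of $\bot$, a partition of the occurrences of $A$ in $S$.

Giving each block its own variable turns a hypothesis into a clause. Up to renaming, these are the clause-substitution pairs that the operator $\rho_\bot^{(1o)}$ of [2] visits once each.

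**Definition 2.** A *template* is a finite directed acyclic graph with a root from which all nodes are reachable. Each leaf is blank or carries a symbol. Each inner node has two ordered children and is either a *choice* or a *concatenation*. The *size* is the number of nodes.

A *derivation* is a tree obtained by unfolding the graph from the root, keeping one child at each choice and both children at each concatenation. Its *output* is the set of symbols at its leaves.

Each derivation will denote a hypothesis. A template is called

- *weakly complete* iff every hypothesis under consideration is denoted by some derivation;
- *optimal* iff every such hypothesis is denoted by exactly one derivation.

Templates are non-recursive context-free grammars in binary form, and they include DLAB. Indeed, a DLAB list *min*-*max*:$[G_1,\ldots,G_k]$ selects between *min* and *max* of its items. It can be built with $O(k^2)$ additional nodes, using one node for each feasible task "select exactly $c$ of $G_i,\ldots,G_k$". So a DLAB expression of length $l$ becomes a template of size $O(l^2)$.

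Logarithms are binary, and $[n]=\{1,\ldots,n\}$. We use two standard tail bounds (see [11]).

- *Chernoff's bound.* A sum of independent variables with values in $[0,h]$ and total mean $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/(8h))$.
- *Azuma's bound for permutations.* If a function of a uniformly random permutation of $[n]$ changes by at most 2 under any transposition, then it deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(8n))$.

## 3 Small versus non-redundant templates

In this section and the next, the MSC is $\ldots\leftarrow p(A,\ldots,A)$ with $n$ arguments, as in Example 1 of [2]. We consider the hypotheses that select its literal. They are the partitions of $[n]$. The large arity is only a convenience, since the same partitions describe the hypotheses that select all of $p_1(A),\ldots,p_n(A)$.

**Definition 3.** An *equality template* for $n$ variables is a template whose symbols are equalities $X_i=X_j$ with $1\le i<j\le n$, and in which no derivation has the same equality at two leaves.

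An output is appended to $p(X_1,\ldots,X_n)$. We view it as a set of edges on $[n]$, and it denotes the partition into connected components. The *redundancy* of the template is the largest number of different outputs that denote the same partition.

Redundancy counts different sets of equalities. Discarding repeated outputs therefore does not reduce it.

**Proposition 4.** *There are equality templates, expressible in DLAB, that are*

*(a) weakly complete, of size $O(n^2)$ and redundancy $(n-1)!$;*

*(b) optimal, of size $2^{O(n)}$.*

*Proof.* (a) For each $j$, choose at most one of $X_1=X_j,\ldots,X_{j-1}=X_j$. Within a block, every element except the least must choose a smaller one. A block of size $b$ thus arises in $(b-1)!$ ways, and the product over the blocks is largest for a single block.

(b) Represent a partition by the edges joining consecutive elements of each block. These edge sets correspond to the bijections $\sigma:I\to J$ with $I,J\subseteq[n]$ and $\sigma(i)>i$. First choose $(I,J)$, in at most $4^n$ ways. If $|I|=k\ge2$, choose the image of the first $\lceil k/2\rceil$ elements of $I$, and concatenate the templates for the two halves. Omit choices that cannot be completed. The size for $|I|=k$ satisfies
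$$s(k)\le2^k\bigl(s(\lceil k/2\rceil)+s(\lfloor k/2\rfloor)+2\bigr),$$
so it is $2^{O(k)}$. ∎

Exponential lower bounds are known for some prescribed families of graphs. Jerrum and Snir [9] prove them for monotone circuits generating exactly the perfect matchings, or exactly the spanning trees. Bryant and Velev [3] prove one for ordered decision diagrams representing transitivity constraints. Here no family is prescribed: the template chooses its own representatives, and may use many for each partition. The following proof starts from the usual splitting of a monotone circuit [16], but has to find equivalent outputs where that method finds forbidden ones.

**Theorem 5.** *There is $c>0$ such that, for all large $n$, every weakly complete equality template of size $s$ and redundancy $r$ satisfies $s^2r\ge2^{cn}$.*

*Proof.* For a node $g$, call an edge *red* if it labels a leaf reachable from $g$, and *blue* otherwise. Let $x$, $y$, $z$ be the probabilities that the three edges of a random triple of vertices are all red, all blue, or mixed.

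We claim that $z\ge1/20$, or $x+z<0.3$, or $y+z<0.3$. Otherwise $z<1/20$ and $x,y>1/4$, so each colour has at least a quarter of the edges. For random distinct $v_1,\ldots,v_4$, the edges $v_1v_2$ and $v_3v_4$ then differ in colour with probability at least $3/8-o(1)$. When they do, $v_1v_2v_3$ or $v_2v_3v_4$ is mixed. Hence $2z\ge3/8-o(1)$, a contradiction.

Cut a random permutation of $[n]$ into $q=\lfloor n/3\rfloor$ disjoint triples. (A random permutation is used similarly, against many cuts at once, in [13].) Apply Azuma's bound with deviation $q/40$, and a union bound over the nodes. Either $s\ge2^{\Omega(n)}$ and we are done, or we can fix the triples so that every node has

1. at least $q/40$ mixed triples, or
2. fewer than $q/3$ triples containing a red edge, or
3. fewer than $q/3$ triples containing a blue edge.

Consider the $3^q$ matchings $M$ with one edge in each triple. Each $M$ is an output, since no other graph has the same components. Descend in a derivation of $M$, always to a child with the most edges below it. We reach a node $g$ with between $q/3$ and $2q/3$ edges below it. These edges are red for $g$. The other edges of $M$ are blue, since otherwise changing the derivation below $g$ could repeat an equality. So $g$ satisfies condition 1. We say that $g$ *serves* $M$.

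Fix a node $g$ serving at least a $1/s$ fraction of the matchings. Choose $M,M'$ independently and uniformly among all $3^q$ matchings. Let $H$ consist of the red edges of $M$ and the blue edges of $M'$. If $g$ serves both, then $H$ is an output. Therefore
$$s^{-2}\le\Pr[H\text{ is an output}]\le r\sum_P\ \max_{H_0\text{ denotes }P}\Pr[H=H_0],$$
where $P$ ranges over the partitions of $[n]$.

The restrictions of $H$ to the triples are independent. So the last sum is the product of the corresponding sums for the individual triples, each of which is at most 1. In a mixed triple, let $e_1,e_2$ have one colour and $e_3$ the other. The outcomes $\{e_1,e_3\}$ and $\{e_2,e_3\}$ have probability $1/9$ each and denote the same partition, so this triple contributes a factor of at most $8/9$. Thus $s^2r\ge(9/8)^{q/40}$. ∎

The smallest optimal equality template therefore has size $2^{\Theta(n)}$.

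## 4 The redundancy of equality templates of bounded size

For small templates, Theorem 5 and Proposition 4(a) leave a gap between $2^{\Omega(n)}$ and $(n-1)!$. The upper bound turns out to have the right exponent.

**Theorem 6.** *For every $\varepsilon>0$ and all sufficiently large $n$, every weakly complete equality template of size at most $2^{n/(\log n)^{11}}$ has redundancy at least $n^{(1-\varepsilon)n}$.*

The proof starts from a derivation of a random partition with one large block and many small ones. We cut the derivation into pieces. Each piece has many possible replacements, and a small template cannot keep their edges away from the large block. Choosing replacements whose edges mostly touch that block gives many outputs but few partitions.

We first describe the cutting. Select some nodes of a derivation, including its root. The *piece* of a selected node $v$ consists of the nodes whose nearest selected ancestor is $v$, where a node counts as its own ancestor. Its *holes* are the selected nodes whose parents lie in the piece.

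**Lemma 7.** *Let $m\ge2$. A derivation with $N$ marked leaves can be cut into at most $4N/m+2$ pieces, each with at most $m$ marked leaves and at most two holes.*

*Proof.* Repeatedly select a lowest node whose subtree contains at least $m/2$ marked leaves outside the subtrees already selected. It contains at most $m$ such leaves, and at most $2N/m$ nodes are selected in this way. Then select the root. Finally, close the selection under lowest common ancestors, which at most doubles it.

The subtree of each child of a selected node $v$ now contains at most one hole of the piece of $v$. Otherwise the lowest common ancestor of two holes would be a second selected node inside that piece. ∎

The *type* $\tau$ of a piece lists the template nodes at its top and at its holes. A template of size $s$ has at most $(s+1)^3$ types with at most two holes. Let $Y(\tau)$ be the set of outputs of all partial derivations of type $\tau$, with the holes left unexpanded. Let $G(\tau)$ be the union of these outputs.

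**Lemma 8.** *Suppose that a derivation of an equality template is cut into pieces of types $\tau_1,\ldots,\tau_t$. Then the sets $G(\tau_i)$ are pairwise disjoint. For every choice of $a_i\in Y(\tau_i)$, the union $a_1\cup\cdots\cup a_t$ is an output, and different choices give different outputs.*

*Proof.* Replacing pieces by partial derivations of the same types gives a derivation. If two of the sets $G(\tau_i)$ shared an edge, some such derivation would repeat it. By disjointness, the union determines each $a_i$. ∎

Next we measure how often a set of sequences branches widely. The measure is a threshold version of the rank of a tree used by Ehrenfeucht and Haussler [7]. Fix an integer $T\ge1$.

**Definition 9.** Let $F$ be a nonempty set of sequences of $j$ edges, and let $F_e=\{\sigma\mid e\sigma\in F\}$. If $j=0$, then $F$ has *order* $\ell(F)=0$ and has no *tests*. Otherwise, let $\ell^*$ be the largest order of a nonempty $F_e$.

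- If at least $T$ edges $e$ attain $\ell^*$, then $\ell(F)=\ell^*+1$, and the lexicographically first $T$ of these edges form a test of $F$.
- If fewer than $T$ edges attain $\ell^*$, then $\ell(F)=\ell^*$.

In both cases, the tests of all nonempty $F_e$ are also tests of $F$.

Note that $\ell(F)\le j$. There is at most one test per proper prefix, so $F$ has at most $n^{2j}$ tests. An edge *touches* a set of vertices if it has an endpoint there, and *misses* it otherwise.

**Lemma 10.** *(a) If all edges occurring in $F$ belong to $G$, then $|F|\le(2T)^j(1+|G|/T)^{\ell(F)}$.*

*(b) If at least $T'$ edges of every test of $F$ touch $W$, then $F$ contains at least $(T')^{\ell(F)}$ sequences in which at least $\ell(F)$ edges touch $W$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Put $\ell=\ell(F)$.

(a) Let $D=1+|G|/T$. Fewer than $T$ of the sets $F_e$ have order $\ell$. The others have smaller order, and there are at most $|G|\le TD$ of them. Hence
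$$|F|\le(2T)^{j-1}\bigl(TD^\ell+TD\cdot D^{\ell-1}\bigr)=(2T)^jD^\ell.$$

(b) If some $F_e$ has order $\ell$, apply the induction hypothesis to it. Otherwise $F$ has a test consisting of edges $e$ with $\ell(F_e)=\ell-1$. Apply the induction hypothesis to $F_e$ for each edge $e$ of this test that touches $W$. ∎

### 4.1 From one large block to many equivalent clauses

Fix a template as in Theorem 6, of size $s$ and redundancy $r$, and an integer $K>1/\varepsilon$. Implied constants may depend on $K$, but not on the template. Put
$$\lambda=\log n,\qquad m=\lceil n/\lambda^{11}\rceil,\qquad k=\lceil n/K\rceil,\qquad T=\lceil mn/\lambda\rceil,\qquad T'=T/(2\lambda^3).$$
Then $s\le2^m$. We write $V(a)$ for the set of endpoints of an edge set $a$.

Make the following independent random choices.

- Give each vertex a uniform colour from $[k]$.
- Put each vertex in $Z$ with probability $1/\lambda$.
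- Put each vertex of $Z$ in $W$ with probability $1/\lambda^2$, and let $Z_0=Z\setminus W$.

Let $P$ be the partition that has $Z$ as a block and groups the remaining vertices by colour. Choose a derivation denoting $P$, and a spanning tree $y$ of $Z$ inside its output. (If $Z$ is empty, omit this block and let $y$ be empty.) Mark the leaves carrying an edge of $y$ or an edge outside $Z$, and apply Lemma 7. All these choices are made as functions of $Z$ and the colouring, without looking at $W$.

Let the pieces have types $\tau_i$ and outputs $a_i$, for $1\le i\le t$. Put $y_i=y\cap a_i$, so that $|y_i|\le m$.

For any edge set $a$, let $\varphi(a)$ be the lexicographically first spanning forest of the graph formed by the edges of $a$ that miss $Z_0$. For a type $\tau$, a set $u$ of at most $m$ edges, and $0\le j\le2m$, define
$$F(\tau,u,j)=\{\text{orderings of }\varphi(a)\ \mid\ u\subseteq a\in Y(\tau),\ |\varphi(a)|=j\}.$$
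These families and their tests depend on the random choices only through $Z_0$.

**Lemma 11.** *For large $n$, some outcome has all the following properties.*

1. *$1\le|Z|\le2n/\lambda$, and at most $5Kn$ pairs of vertices are monochromatic.*
2. *$|V(a)\cap Z|\le|V(a)\setminus Z|+\log|Y(\tau)|+4m$ for all $\tau$ and all $a\in Y(\tau)$.*
3. *$\sum_i|V(a_i)\cap W|\le10\lambda^{-2}\sum_i|V(a_i)\cap Z|$.*
4. *Whenever a sequence in $F(\tau,u,j)$ has at least $b$ monochromatic edges,*
$$|F(\tau,u,j)|\ge j!\,k^b\,2^{-6m}\,n^{-2|u|}.$$
5. *At least $T'$ edges of every test of every nonempty $F(\tau,u,j)$ touch $W$.*

*Proof.* We bound the probability that each property fails.

(1) The bounds on $|Z|$ fail with probability $o(1)$. The expected number of monochromatic pairs is at most $Kn/2$, so by Markov's inequality the other bound fails with probability at most $1/10$.

(2) For fixed $a$ and $\lambda\ge3$,
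$$\mathbb E\,2^{|V(a)\cap Z|-|V(a)\setminus Z|}=\Bigl(\frac12+\frac3{2\lambda}\Bigr)^{|V(a)|}\le1.$$
So a given $a\in Y(\tau)$ fails with probability at most $2^{-4m}/|Y(\tau)|$. The total is at most $(s+1)^32^{-4m}=o(1)$.

(3) Condition on $Z$ and the colouring, which fixes the pieces. Markov's inequality gives failure probability at most $1/10$.

(4) Condition on $Z_0$. Any $b$ given edges of a forest are all monochromatic with probability $k^{-b}$. A family $F=F(\tau,u,j)$ lists $|F|/j!$ forests. If $|F|$ is below the stated bound, then the probability that one of them has at least $b$ monochromatic edges is at most
$$(|F|/j!)\,2^jk^{-b}\le2^{-4m}n^{-2|u|}.$$
Since $\sum_un^{-2|u|}\le m+1$, summing over $\tau,u,j,b$ gives at most $(s+1)^3(m+1)(2m+1)^22^{-4m}=o(1)$.

(5) Condition on $Z_0$. The vertices outside $Z_0$ belong to $W$ independently, each with the same probability $p\ge\lambda^{-3}$. A test is a graph with $T$ edges on these vertices. Assign each of its edges to an endpoint whose degree in the test is not larger than that of the other endpoint. A vertex that receives $h$ edges has $h$ neighbours of degree at least $h$, so $h\le\sqrt{2T}$.

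The number of edges assigned to vertices of $W$ has mean $pT\ge2T'$. By Chernoff's bound, it is below $T'$ with probability at most
$$\exp\bigl(-pT/(8\sqrt{2T})\bigr)=\exp(-\Omega(m\lambda^2)),$$
because $\sqrt T=\Omega(m\lambda^5)$. The total number of tests is at most
$$(s+1)^3\cdot(m+1)n^{2m}\cdot(2m+1)\cdot n^{4m}=2^{O(m\lambda)}.$$
So this property fails with probability $o(1)$.

The failure probabilities add up to at most $1/5+o(1)$. ∎

*Proof of Theorem 6.* We may assume that $r\le n^n$. Fix an outcome given by Lemma 11. Every edge of the chosen output lies inside $Z$, or lies outside $Z$ and is monochromatic. By property 1 there are $O(n)$ marked leaves, so $t=O(n/m)$.

*Step 1: few forest edges lie in $W$.* There are at most $n^n$ partitions, so the template has at most $n^{2n}$ outputs. Lemma 8 gives $\sum_i\log|Y(\tau_i)|\le2n\lambda$. Also, $\sum_i|V(a_i)\setminus Z|=O(n)$ by property 1. Properties 2 and 3 now give
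$$\sum_i|V(a_i)\cap Z|=O(n\lambda),\qquad\sum_i|V(a_i)\cap W|=O(n/\lambda).$$

The forest $\varphi(a_i)$ has $j_i=b_i+w_i$ edges, of which $b_i$ lie outside $Z$ and $w_i$ lie inside $W$. The former are marked, so $b_i\le m$ and $\sum_ib_i=O(n)$. Since $w_i\le|V(a_i)\cap W|$, we have $\sum_iw_i=O(n/\lambda)$. Together the forests connect each of the at most $k$ blocks outside $Z$, so $\sum_ib_i\ge n-|Z|-k$.

Let $I=\{i\mid w_i\le m\}$ and $J=\sum_{i\in I}j_i$. For $i\notin I$ we have $b_i<w_i$. It follows that
$$J\ge(1-1/K-o(1))\,n,\qquad J=O(n),\qquad\sum_{i\in I}b_i=J-O(n/\lambda).\tag{1}$$

For $i\in I$, the family $F_i=F(\tau_i,y_i,j_i)$ is defined, and it contains the orderings of $\varphi(a_i)$. Put $\ell_i=\ell(F_i)$ and $L=\sum_{i\in I}\ell_i\le J$.

*Step 2: $J-L=o(n)$.* Apply property 4 with $b=b_i$, and use $j_i!\ge m^{j_i}e^{-m}$. This gives
$$\prod_{i\in I}|F_i|\ \ge\ m^Je^{-mt}\,k^{J-O(n/\lambda)}\,2^{-6mt}\,n^{-2|Z|}\ \ge\ (mn)^J\,2^{-O(n)}.\tag{2}$$
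The last inequality uses $k\ge n/K$ and the fact that $J$, $mt$ and $\lambda|Z|$ are all $O(n)$.

For an upper bound, note that
$$1+|G(\tau_i)|/T\le\lambda\exp\bigl(|G(\tau_i)|/(mn)\bigr).$$
We have $\ell_i\le2m$, and $\sum_i|G(\tau_i)|\le n^2/2$ by Lemma 8. So Lemma 10(a) gives
$$\prod_{i\in I}|F_i|\ \le\ (2T)^J\lambda^Le^n\ \le\ (mn)^J\lambda^{L-J}\,2^{O(n)}.\tag{3}$$
Comparing (2) and (3), we obtain $J-L=O(n/\log\lambda)=o(n)$.

*Step 3: many outputs.* Let $i\in I$. By property 5 and Lemma 10(b), there are at least $(T')^{\ell_i}/j_i!$ different forests $\varphi(a_i')$, with $y_i\subseteq a_i'\in Y(\tau_i)$, in which at most $j_i-\ell_i$ edges miss $W$. Different forests come from different sets $a_i'$.

Choose such an $a_i'$ for every $i\in I$, and keep $a_i'=a_i$ for $i\notin I$. By Lemma 8, the number of different outputs $\bigcup_ia_i'$ obtained in this way is at least
$$(T')^L/(2m)^J\ \ge\ n^{2L-J-o(n)}\ =\ n^{J-o(n)},\tag{4}$$
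since $T'=n^{2-o(1)}$ and $2m\le n$.

*Step 4: few partitions.* Each of these outputs contains $y$, so its partition has a block $U\supseteq Z$. Let $E$ be the set of edges that miss $W$ in the forests $\varphi(a_i')$ with $i\in I$. Then $|E|\le J-L$.

Consider an edge of some $a_i'$ that lies in a block other than $U$. It misses $Z_0$, so its endpoints are joined by a path in $\varphi(a_i')$. This path stays in the same block, and hence misses $W$. Thus the blocks other than $U$ are the components of
$$E\cup\bigcup_{i\notin I}\varphi(a_i)$$
on $[n]\setminus U$. The pair $(U,E)$ therefore determines the partition, and there are at most $2^nn^{2(J-L)}=n^{o(n)}$ such pairs.

By (4) and (1), some partition is denoted by at least $n^{(1-1/K-o(1))n}$ different outputs. Since $1/K<\varepsilon$, the theorem follows. ∎

On the same MSC, the operator $\rho_\bot^{(1o)}$ reaches every partition once, with $O(n^2)$ refinements per step.

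## 5 Templates with arbitrary encodings of variabilizations

The restriction to equalities between arguments matters in Theorems 5 and 6. With auxiliary variables $Y_1,Y_2,\ldots$, one can use the classical restricted growth strings: equate each $X_j$ in turn with a $Y$-variable already used, or with the first unused one. A template only has to remember $j$ and the number of variables used. This gives an optimal template of size $O(n^3)$ for $p(A,\ldots,A)$.

No encoding works for all MSCs, however, because variabilization interacts with literal selection. We return to a general $\bot$ with $n\ge1$ literals.

**Definition 12.** In a *template for $\bot$*, each symbol is either an instance of one literal $L_i$ or an auxiliary symbol. A derivation has at most one leaf carrying an instance of each $L_i$. It denotes some hypothesis that selects exactly the literals whose instances it contains. The *overhead* is the number of derivations divided by the number of hypotheses.

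Nothing is assumed about how a derivation determines the variabilization. Note that overhead, unlike redundancy, counts derivations and measures the whole search space.

Let $\Gamma$ be the graph on the literals of $\bot$ in which two literals are adjacent iff they share a variable.

**Theorem 13.** *For every $d$ there are $c,C>0$ with the following property. Suppose that each literal of $\bot$ has at most $d$ arguments, each variable has at most $d$ occurrences, and $\Gamma$ has treewidth $w$. Then*

*(a) every weakly complete template for $\bot$ of size $s$ and overhead $R$ satisfies $sR\ge2^{cw}$;*

*(b) $\bot$ has an optimal template of size at most $n\,2^{C(w+1)}$.*

The proof adapts methods from circuit complexity. Amarilli, Capelli, Monet and Senellart [1] obtain bounds exponential in the treewidth for decomposable circuits computing monotone CNFs of bounded arity and degree. Their bounds concern which sets are generated, whereas here every set of literals is allowed and only the multiplicities matter. Lower bounds from multiplicities are due to Yehudayoff [17] and Srinivasan [14]. The latter treats the exact computation of coefficients of the same form as those in Example 1 below, using induced matchings in expanders. Le [10] gives approximation bounds for decomposable circuits on another family of distributions. We need a bound that holds for every $\Gamma$ and tolerates exponential overcounting.

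The number of hypotheses that select $S$ is
$$f(S)=\prod_AB(n_A(S)),$$
where $n_A(S)$ counts the occurrences of $A$ in $S$, and $B(j)$ is the number of partitions of a $j$-element set. For a nonnegative function $h$ on sets of literals, write $|h|=\sum_Sh(S)$.

**Lemma 14.** *Under the assumptions of Theorem 13, there is $\gamma\in(0,1)$, depending only on $d$, such that the following holds. Suppose that $\Gamma$ has an induced matching of $k$ edges between a set $X$ and its complement. If $h(S)=\alpha(S\cap X)\,\beta(S\setminus X)$ with $\alpha,\beta\ge0$, then*
$$\sum_S\sqrt{f(S)h(S)}\le\gamma^k\sqrt{|f|\,|h|}.$$

*Proof.* Fix the selection of all literals outside the matching. Let $x_j,y_j\in\{0,1\}$ indicate the selection of the two ends of the $j$-th matching edge, with $x_j$ for the end in $X$. The matching is induced, so no variable occurs in two different matched pairs. Hence $f$ is now a positive constant times $\prod_jM_j(x_j,y_j)$, where
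$$M_j(x,y)=\prod_AB(c_A+xa_A+yb_A).$$
Here $A$ ranges over the variables of the $j$-th pair. The numbers $a_A$ and $b_A$ count its occurrences in the two literals, and $c_A$ counts its other selected occurrences.

By Dobiński's formula, $B(j)=\mathbb E\,\xi^j$ for a Poisson variable $\xi$ of mean 1. With an independent copy $\eta$,
$$B(c)B(c+a+b)-B(c+a)B(c+b)=\tfrac12\,\mathbb E\bigl[(\xi\eta)^c(\xi^a-\eta^a)(\xi^b-\eta^b)\bigr].$$
This is nonnegative, and it is positive when $a,b\ge1$. The two literals of a pair share a variable, so $\det M_j>0$.

The entrywise square root $N_j$ of $M_j$ therefore has rank two, and its operator norm is strictly below its Frobenius norm. Only finitely many matrices arise for a given $d$, so the ratio of these norms is at most some $\gamma<1$.

Both norms are multiplicative under tensor products. Apply $N_1\otimes\cdots\otimes N_k$, as a bilinear form, to the restrictions of $\sqrt\alpha$ and $\sqrt\beta$. This proves the inequality with all three sums restricted to the fixed outside selection. Summing over the outside selections and applying the Cauchy–Schwarz inequality completes the proof. ∎

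*Proof of Theorem 13.* (a) Weak completeness gives $R\ge1$ and $s\ge n$. We may assume that $w\ge1$, so $s\ge2$.

Let $X_g$ be the set of literals with an instance reachable from the node $g$. For each child $h$ of a choice $g$, replace the arc to $h$ by an arc to the concatenation of $h$ with new leaves "skip $L$", one for each $L\in X_g\setminus X_h$. Derivations correspond one-to-one, and the new size is $s'\le s+2sn\le s^4$. For the new nodes, let $X_g$ include skipped literals too. Every derivation from $g$ now mentions each literal of $X_g$ exactly once, and a derivation from the root mentions them all.

Call $g$ *wide* if at least $w/3$ edges of $\Gamma$ leave $X_g$. We claim that every derivation contains a wide node. Let $\kappa$ be the largest number of edges leaving $X_g$, over the nodes $g$ of the derivation. Route each edge of $\Gamma$ along the tree path between the leaves that mention its ends. Each tree edge carries at most $\kappa$ routes. Give each tree node the bag consisting of the ends of the edges routed through it, together with the literal that it mentions, if any. This is a tree decomposition of $\Gamma$. Its inner bags have size at most $3\kappa$, and its leaf bags have size at most $\kappa+1$. Hence $w\le3\kappa$, proving the claim.

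The degrees in $\Gamma$ are at most $d^2$. So, for a wide $g$, a greedy choice among the edges leaving $X_g$ gives an induced matching of size at least $w/(6d^4)$.

Let $q(S)$ count the derivations that select $S$, and let $q_g(S)$ count those among them that contain $g$. Then
$$f\le q\le\sum_{g\text{ wide}}q_g.$$
A wide node has $X_g\neq\emptyset$, so it occurs at most once in a derivation. The part below it and the rest can be chosen independently, which shows that $q_g$ has the form required by Lemma 14 with $X=X_g$. Since $|q_g|\le|q|=R|f|$,
$$|f|\le\sum_S\sqrt{f(S)q(S)}\le\sum_{g\text{ wide}}\sum_S\sqrt{f(S)q_g(S)}\le s'\,\gamma^{w/(6d^4)}\sqrt R\,|f|.$$
Thus $(sR)^4\ge\gamma^{-w/(6d^4)}$, as required.

(b) Take a rooted tree decomposition of $\Gamma$ of width $w$ with $O(n)$ bags, each having at most two children. Assign each literal to one bag containing it. The literals containing a given variable form a clique, so we can assign that variable to one bag containing all of them.

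For each bag and each subset $U$ of it, create a node that concatenates

1. the literals of $U$ assigned to the bag, with a separate variable for each occurrence;
2. for each variable assigned to the bag, a choice among the partitions of its occurrences in $U$, each written as one fixed set of equalities;
3. for each child bag, a choice among its subsets that agree with $U$ on the common literals.

The root chooses a subset of the root bag. Derivations correspond one-to-one to hypotheses, and each bag contributes $2^{O(w+1)}$ nodes. ∎

*Example 1.* Take a family of 3-regular expander graphs, which have treewidth linear in their number $n$ of vertices [8]. For each vertex $v$ with incident edges $e,e',e''$, let $\bot$ contain $p_v(A_e,A_{e'},A_{e''})$.

All predicate symbols are different, so no two hypotheses are subsume-equivalent. Each variable occurs twice, so transitivity plays no part. Nevertheless, every weakly complete template for $\bot$ of size $2^{o(n)}$ has overhead $2^{\Omega(n)}$. This is tight up to the constant in the exponent. Choosing every literal and every equality independently, and ignoring equalities that involve unselected literals, takes size $O(n)$ and has overhead at most $2^{3n/2}$.

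The example also limits how much of the bookkeeping in [2] can be dropped. Say that a refinement operator *has $N$ states* if the hypotheses can be labelled with $N$ labels so that the label of a hypothesis determines the list of its refinements in the following sense: it determines how many there are, which literals each one adds, and the label of each.

**Corollary 15.** *For the MSCs of Example 1, consider a refinement operator with polynomially many refinements per step, each obtained by adding unselected literals and unifying variables. If its search tree from the empty body contains every hypothesis exactly once, then it needs $2^{\Omega(n)}$ states.*

*Proof.* For each state, create a choice between a blank leaf and its refinements. Represent a refinement by concatenating the added literals with the node of the next state. This graph is acyclic because the search tree is finite. Its derivations correspond to the nodes of that tree, so it is an optimal template for $\bot$ of size $N\cdot n^{O(1)}$. Apply Theorem 13(a). ∎

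This space has at most $2^{5n/2}$ hypotheses, so $\rho_\bot^{(1o)}$ has $2^{O(n)}$ states on it, which is best possible up to the constant in the exponent.

Our bounds do not cover templates that may write the same equality, or the same MSC literal, twice in one derivation. They also leave open the exact redundancy of equality templates whose size lies between $2^{n/(\log n)^{11}}$ and $2^{\Theta(n)}$.
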